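# How Much Can Re-Allocation Give a Weak Client? A Sharp Limit for Private Federated Tuning with Stateless Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

Random layer allocation, as in FedRA, sends a weak client a different part of a foundation model in every round. The client eventually sees the whole model without ever holding it. We ask how much of the model it can effectively use. We study $N$ clients that download $b$ bits per round, keep only their data between rounds, and satisfy concentrated differential privacy against the server. Fix the privacy budget and the local sample size, and allow $R\le N$ rounds. We prove that re-allocation multiplies client capacity by at most
$$(1+o(1))\min\{R,\ \ln N/\ln\ln N\},$$
up to $O(\ln^2N)$ additional bits. Here capacity is the logarithm of the number of nearly orthogonal tasks that fixed client programs can support. The bound allows every encoding of the model and every adaptive server. Its leading constant is attained by a rule that multiplies each client's reports across rounds. For Gaussian inputs and worst-case labels, it bounds the metric entropy of every tunable family of smooth models with small curvature in each direction. For wide random residual networks with $L$ small residual branches, and in a stated accuracy range, a download of $\Theta(L\ln\ln N/\ln N)$ layers per round is necessary and sufficient when $R\ge\ln N$.

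## 1. Introduction

Federated learning (FL) [1] trains a model on data that stays with the clients. When the starting point is a foundation model, many clients cannot hold it. The usual remedy gives each of them a fixed substitute: a narrower network [2], the first few layers [3, 4], or a compressed emulator [5].

Su, Li and Xue [6] proposed FedRA, which draws a new subset of layers for each client in every round. Their experiments show that it can work even when no client supports the full model. Their convergence bound contains terms that do not vanish with the number of rounds. This leaves a basic question open: **can many rounds with a small part of the model replace one round with all of it?**

Two natural approaches do not settle the question. Analyzing the bias of averaged sub-model gradients says nothing about better aggregation rules. Lower bounds on total communication do not help either, because a FedRA client downloads the entire model many times over.

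We answer the question for clients that are *stateless*, as in FedRA and much of cross-device FL [7], and *private*. Some restriction on uploads is needed, since a client could otherwise send its data. FedRA meets our privacy condition once its updates are clipped and noised.

The answer comes from the way a privacy budget is spread over rounds. The server can combine several reports about one record, but the signal in a combination of $j$ reports decays like $j^{-j/2}$. With $N$ clients it can therefore exploit about $\ln N/\ln\ln N$ rounds at a time. The contributions are:

- **A limit for all such protocols.** Stateless private clients support at most about $2^{Jb}$ nearly orthogonal tasks. For a fixed privacy budget and local sample size, $J\sim\min\{R,\ln N/\ln\ln N\}$ (Theorem 2).
- **A matching algorithm.** Product aggregation tunes a model that is close to a sum of sub-models, sending one sub-model per round. It attains the leading constant (Theorem 1 and Corollary 4).
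- **Consequences for model families.** For Gaussian inputs, the limit holds for every family of smooth models with small curvature, with metric entropy as the measure of size (Theorem 3). It is tight up to a constant for wide random residual networks with small branches, in a range of accuracies (Theorem 5).

The results are asymptotic and the hard labels are adversarial. They make no numerical prediction for a 12-layer ViT.

## 2. Related Work

**FL for Heterogeneous Clients.** FedRolex [8] rotates channels among clients, and FedRA [6] re-draws layers. Convergence has been analyzed for independent subnetwork training [9] and for tuning with compressed clients [10]. These analyses concern particular algorithms. Our lower bound does not require the downloaded bits to describe a sub-model at all.

**Privacy and Communication.** Most lower bounds for local privacy restrict what clients send [11, 12]. Joseph et al. [13] compare repeated and one-time participation without limiting downloads. Epasto et al. [14] prove memory lower bounds for private algorithms. The closest earlier downlink bounds come from single-server private information retrieval [15], recently applied to FL [16], and from asymmetric communication complexity [17]. They bound total communication. We know of no earlier work that determines the gain from re-allocation when the total download may exceed the model size.

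**Techniques.** We use Jayram's Hellinger inequality [18], as applied to distributed estimation in [19], and the counting argument behind statistical query dimension [20]. Periodic labels as hard instances appear in [21, 22]. Our expansion of the likelihood ratio resembles the low-degree method [23], with degree counting rounds. Multiplying independent private reports to estimate a polynomial is a known device [24]. The central new step is to show that privacy and statelessness together force low degree, even against an adaptive server.

## 3. The Power of Re-Allocation

### 3.1 Problem Setting

There are $N$ clients. Each holds $m$ records $(x,y)$ with $y\in\{\pm1\}$, and all records are drawn independently from one distribution $\mathcal D$.

Each client takes part in $R$ consecutive rounds. A round is an interactive exchange in which the server sends at most $b$ bits and the client sends arbitrary messages from a countable set. The exchange so far determines who speaks next and when the round ends. We make two assumptions.

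- **Statelessness.** A client's replies depend only on its index, the round number, its data, the current exchange and fresh random coins.
- **Privacy.** Each client's whole interaction is $\rho$-zCDP [25] against every server. That is, changing one record changes the law of its transcript by at most $\rho p$ in Rényi divergence of order $p$, for every $p>1$.

Pure $\epsilon_0$-differential privacy implies $(\epsilon_0^2/2)$-zCDP, and zCDP budgets add under adaptive composition [25].

The client programs are fixed before the model is chosen. The server knows the model, has unlimited memory and computation, and may schedule the clients adaptively.

A pre-trained model is a score $f:\mathbb R^d\to\mathbb R$. The client programs **serve $f$ with accuracy $\varepsilon$** if some server has the following guarantee. For every $\mathcal D$ with $x\sim\mathcal N(0,I_d)$, with probability at least $2/3$ it outputs a classifier $\hat c$ such that
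$$\operatorname{err}_{\mathcal D}(\hat c)\le\inf_{r\in\mathbb R}\operatorname{err}_{\mathcal D}\big(\operatorname{sgn}(f-r)\big)+\varepsilon .$$
Here $\operatorname{sgn}(0)=1$. The output may come from LoRA, full fine-tuning or any other method. It only has to compete with tuning one bias.

We write $\|\cdot\|_p$ for the $L^p$ norm over the input, using the Euclidean norm for vector-valued functions.

### 3.2 The Overall Framework

Suppose $f$ is close to a sum $g=g_1+\dots+g_G$, where each $g_t$ comes from a fixed list of at most $2^b$ sub-models. Given $B\ge1$ and $\varepsilon\le1$, put
$$h=\frac{\varepsilon}{16BG},\qquad Q=\lceil70B^2G\varepsilon^{-3/2}\rceil,\qquad \beta=\tanh\sqrt{\frac{\rho}{2G}}.$$
Client $i$ uses its first record and the frequency $j=i\bmod Q$. **Product aggregation** has four steps.

① In round $t\le G$, the server dispatches $g_t$.

② The client computes $n_t=\lfloor g_t(x)/h\rfloor$ and the phase $\psi_t=e^{2\pi\mathrm i jn_t/Q}$. In round 1 it also multiplies the phase by $y$.

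③ The client reports $Y_t\in\{1,\mathrm i,-1,-\mathrm i\}$, choosing the value $Y$ with probability $(1+\beta\operatorname{Re}(\psi_t\bar Y))/4$.

④ The server averages $(2/\beta)^G\prod_tY_t$ over the clients with frequency $j$, obtaining $\hat\mu_j$. It finds the function $s:\mathbb Z_Q\to\{\pm1\}$ that maximizes $\operatorname{Re}\sum_j\hat s(j)\hat\mu_j$, where $s(n)=\sum_j\hat s(j)e^{2\pi\mathrm ijn/Q}$. It outputs $x\mapsto s(\sum_tn_t(x))$.

**Theorem 1.** *Product aggregation is stateless and $\rho$-zCDP. Suppose that $\|g\|_2\le B$, that $g(x)$ has density at most $B$, and that $\Pr[|f-g|>\varepsilon/(16B)]\le\varepsilon/4$. It serves $f$ with accuracy $\varepsilon$ whenever $R\ge G$ and*
$$N\ge C\,B^4G^2\varepsilon^{-5}\,(4+8G/\rho)^G,\tag{1}$$
*where $C$ is an absolute constant.*

### 3.3 Optimality

Let $A=\ln(720Nm^2)$ and $A'=2\sqrt{\rho A}+2\rho$. Let $J^*$ be the least integer satisfying
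$$J^*\ge8e\rho,\qquad J^*\ln\frac{J^*}{2e\rho}\ge A+A'.$$
Define
$$J=\min\{R,J^*\},\qquad \ell=2A+J\ln(R+1)+2\rho+2,\qquad I=Jb+m+3\ell .$$
For fixed $\rho$ and $m$, we have $J^*=(1+o(1))\ln N/\ln\ln N$. If also $R\le N$, then $\ell=O(J\ln N)$.

The main bound assumes nothing about architectures or inputs. Let $x$ be a function of a latent variable $\zeta$ with any fixed law. A *task* is a complex function $e_a(\zeta)$ with $|e_a|\le1$. It defines two distributions $\mathcal D_a^\pm$ on records by $\mathbb E[y\mid\zeta]=\pm\operatorname{Re}e_a(\zeta)$.

**Theorem 2.** *Fix stateless $\rho$-zCDP client programs. Let $e_1,\dots,e_M$ be tasks with $|\mathbb E\,e_a\bar e_{a'}|\le2e^{-\ell}$ for $a\ne a'$. Suppose that for each $a$ some server distinguishes $\mathcal D_a^+$ from $\mathcal D_a^-$, succeeding with probability at least $2/3$ under each. Then*
$$\log_2M\le I=Jb+m+3\ell .$$

To pass from tasks to models, let $\mathcal L=x\cdot\nabla-\Delta$. This operator multiplies the Hermite component of degree $q$ by $q$. For an integer $K\ge1$, let $\mathcal C_K(B,\eta)$ consist of the $C^2$ functions satisfying:

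- **Smoothness:** $\|(1+\mathcal L)^{(K+2)/2}f\|_2\le B$.
- **Small curvature:** $(\mathbb E\|\nabla^2f(x)\|_{\rm op}^\ell)^{1/\ell}\le\eta$.

The first condition bounds $K+2$ derivatives in mean square. The second says that no single input direction carries much curvature. We use the distance $\operatorname{dist}(f,f')=\|\nabla f-\nabla f'\|_2$, which bounds the standard deviation of $f-f'$ by the Poincaré inequality.

**Theorem 3.** *Fix stateless $\rho$-zCDP client programs. The set of all models in $\mathcal C_K(B,\eta)$ that they serve with accuracy $\varepsilon$ is covered by at most $2^{KI}$ balls of radius*
$$\max\Big\{2B(5000\,\varepsilon\ell)^{K/(K+1)},\ 24\eta\sqrt\ell\Big\}.$$

**Corollary 4.** *Fix $\rho$ and $m$, and let $N\to\infty$ with $1\le R\le N$ and $b\ge\ln^2N$. Consider families in $\mathcal C_1(3,(\ln N)^{-2})$, in any dimension, whose members are pairwise at distance at least $(\ln N)^{-1/2}$. Let $M^*$ be the largest size of such a family that one collection of stateless $\rho$-zCDP programs serves with accuracy $(\ln N)^{-5}$. Then*
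$$\log_2M^*=(1+o(1))\;b\,\min\Big\{R,\frac{\ln N}{\ln\ln N}\Big\}.$$

All proofs are in the supplementary material. We draw three conclusions.

1) Re-allocation can help. For suitable families, each of the first $\ln N/\ln\ln N$ rounds adds a full $b$ bits of capacity, to first order.

2) The gain then stops. The federation downloads up to $NRb$ bits, but its capacity is about $Jb$.

3) Theorem 3 holds family by family. If a family in the class needs $2^H$ balls of the stated radius, serving it requires $b\ge(H/K-m-3\ell)/J$, whether the server uses pruning, quantization, distillation or split learning.

## 4. Residual Networks

### 4.1 Setup

Let $\sigma$ be a non-affine $C^2$ activation with bounded first and second derivatives, such as GELU or tanh. Consider
$$h_0=x,\qquad h_i=h_{i-1}+\frac{\alpha}{\sqrt L}\,V_i\,\sigma(W_ih_{i-1}),\qquad i=1,\dots,L .$$
The entries of the $d\times d$ matrices $V_i,W_i$ are independent and uniform on $\{\pm d^{-1/2}\}$, so a layer occupies $2d^2$ bits. The score $f$ is the first coordinate of $h_L$.

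### 4.2 The Main Results

**Theorem 5.** *There are $c,C>0$, depending only on $\sigma$, such that the following hold.*

*(a) Let $L\le cd/\ell$, $\alpha\le c/\ell$ and $\varepsilon\le c\alpha/\ell$. If fixed stateless $\rho$-zCDP programs serve $f$ with accuracy $\varepsilon$ for at least half of the weight choices, then*
$$Jb+m+3\ell\ge cLd^2 .$$

*(b) Let $d^{-1/2}\le\alpha\le1$ and $C\alpha^{4/3}\le\varepsilon\le1$. Suppose $G\le R$ and $N\ge CG^2\varepsilon^{-5}(4+8G/\rho)^G$. Then product aggregation with $\lceil L/G\rceil$ layers per round serves $f$ with accuracy $\varepsilon$ for at least $90\%$ of the weight choices.*

Both sets of conditions on $\alpha$ and $\varepsilon$ can hold when $\alpha\ge d^{-1/2}$ and $\alpha$ is at most a small multiple of $\ell^{-3}$. This includes the step size $1/L$ once $L$ exceeds a large multiple of $\ell^6$.

In that common range, with $L\le cd/\ell$, fix $\rho$ and $m$. Suppose $\ln N\le R\le N$, $L\ge\ln N$ and $\varepsilon\ge N^{-1/10}$. Then (b) allows $G=\Theta(\ln N/\ln\ln N)$, so the least download per round is
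$$\Theta\!\left(L\,\frac{\ln\ln N}{\ln N}\right)\ \text{layers}.$$
Thus a vanishing fraction of the model suffices, and no encoding improves on whole layers by more than a constant factor.

### 4.3 More Results

**1) One shared copy is nearly optimal.** Let $B\ge1$, $\varepsilon\le1/2$ and $p=\ln(4/\varepsilon)$, and let $c$ be a small absolute constant. Take a family in $\mathcal C_K(B,\eta)$ with score densities at most $B$ and $\eta\le c\varepsilon/(Bp)$. Suppose $2^b$ balls of radius $c\varepsilon/(B\sqrt p)$, centered in the family, cover it. Then sending every client the nearest center serves the family, provided (1) holds with $G=1$ (Section C). This is a converse to Theorem 3, up to the factor $KJ$, the additive terms and the change of radius.

**2) Strong clients in other domains do not help.** Suppose the weak clients carry weight $w$ in the objective and the other clients are unrestricted. Our lower bounds then apply at accuracy $w\varepsilon$. Indeed, give the other clients uniformly random labels. The server can simulate them, and every classifier has error $1/2$ on their data.

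**3) A noisy aggregator does not remove the limit.** Suppose the server sees only the sum of the messages plus discrete noise. Assume the noise is large enough that each client's messages plus the noise would be $\rho$-zCDP. Then Theorems 2, 3 and 5(a) hold with $N^2$ in place of $N$ (Section B).

**4) Statelessness is essential.** A client that keeps $\lceil\log_2Q\rceil$ bits can accumulate $\sum_tn_t\bmod Q$ and report once. The proof of Theorem 1 then gives (1) with $4+8/\rho$ in place of $(4+8G/\rho)^G$. Under the conditions on $\alpha$ and $\varepsilon$ in Theorem 5(b), $O(\log(L/\varepsilon))$ bits of state therefore make one layer per round sufficient, with $L$ rounds and polynomially many clients.

## 5. Conclusions

For stateless private clients, with a fixed privacy budget and local sample size and at most $N$ rounds, re-allocation is worth at most a factor $(1+o(1))\ln N/\ln\ln N$ in capacity. Product aggregation attains this factor. A small client state can be worth much more. Our results do not cover cryptographic protocols with only computational privacy, and Theorem 5 leaves residual scales $\alpha$ of constant order open.

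# Supplementary Material

## A. Proof of Theorem 1

**Privacy.** Whatever the server sends, changing the record changes the probability of a report by a factor of at most $(1+\beta)/(1-\beta)=e^{\sqrt{2\rho/G}}$. Each round is therefore $(\rho/G)$-zCDP, and the protocol is $\rho$-zCDP.

**Estimation.** Given the record, the reports are independent with $\mathbb EY_t=\beta\psi_t/2$. Put $n=\sum_tn_t$. Then $\hat\mu_j$ is unbiased for $\mu_j=\mathbb E[ye^{2\pi\mathrm ijn/Q}]$.

Each frequency has at least $N/(2Q)$ clients. Since $\coth^2v\le1+v^{-2}$, we have $(2/\beta)^2\le4+8G/\rho$. Hence
$$\mathbb E\sum_j|\hat\mu_j-\mu_j|^2\le2Q^2(4+8G/\rho)^G/N .$$
By (1) and Markov's inequality, the sum is at most $(\varepsilon/4)^2$ with probability at least $2/3$.

The classifier $s(n)$ has error $\frac12-\frac12\sum_j\hat s(j)\mu_j$, and $\sum_j|\hat s(j)|^2=1$. By Cauchy–Schwarz, on this event the output is within $\varepsilon/4$ of the best $s$.

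**Approximation.** Fix $r$ and put $\delta=\varepsilon/(16B)$. We always have $0\le g-hn\le\delta$. Exclude the events
$$|f-g|>\delta,\qquad |g-r|\le\delta,\qquad |g|>2B/\sqrt\varepsilon,$$
whose probabilities are at most $\varepsilon/4$, $\varepsilon/8$ and $\varepsilon/4$. Outside them, $\operatorname{sgn}(f-r)=\operatorname{sgn}(hn-r)$, and $n$ lies in a fixed interval of at most $Q$ integers. So some $s$ agrees with $\operatorname{sgn}(f-r)$ except with probability $5\varepsilon/8$. The total excess error is at most $7\varepsilon/8$. ∎

## B. Proof of Theorem 2

Write $H(\Pi,\Pi')^2=\int(\sqrt{d\Pi}-\sqrt{d\Pi'})^2$. The metric $H$ dominates total variation and does not increase under data processing.

### Step 1: Reduction to one record

Fix $a$ and its server. For $U\subseteq[N]$, let $\Pi_U$ be the law of the server's view when the clients in $U$ sample from $\mathcal D_a^+$ and the others from $\mathcal D_a^-$. Put $v_U=\sqrt{\Pi_U}-\sqrt{\Pi_\emptyset}$. By hypothesis, $\|v_{[N]}\|^2\ge1/9$.

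We recall the argument of [18]. The density of $\Pi_U$ has one factor for the server and one for each client. For disjoint $U,U'$ this gives $\Pi_U\Pi_{U'}=\Pi_\emptyset\Pi_{U\cup U'}$, and hence $\|v_U-v_{U'}\|=\|v_{U\cup U'}\|$. For a partition into $k$ sets, with $k$ even,
$$\sum_{i<j}\|v_{U_i\cup U_j}\|^2=\sum_{i<j}\|v_{U_i}-v_{U_j}\|^2\le k\sum_i\|v_{U_i}\|^2 .$$
A random perfect matching contains each pair with probability $1/(k-1)$. So the sets can be merged in pairs while multiplying $\sum_i\|v_{U_i}\|^2$ by at most $k/(k-1)$.

Pad $N$ to a power of two with silent clients and iterate. Since $\prod_{i\ge1}(1-2^{-i})^{-1}<4$, we obtain $\|v_{[N]}\|^2\le4\sum_i\|v_{\{i\}}\|^2$.

Now switch the records of client $i$ from $\mathcal D_a^-$ to $\mathcal D_a^+$ one at a time. Let $H_{ij}(a)$ be the distance caused by switch $j$. The triangle inequality and Cauchy–Schwarz give $1/9\le4m\sum_{i,j}H_{ij}(a)^2$. From now on take $a$ uniform in $[M]$. Some pair $(i,j)$ satisfies
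$$\mathbb E_aH_{ij}(a)^2\ge\frac1{36Nm^2}=20e^{-A}.\tag{2}$$
Fix this pair.

### Step 2: Expansion over rounds

Let $Z'$ be the other $m-1$ records of client $i$. The *environment* consists of the server's coins and the data and coins of all other clients. In the *reference experiment*, record $j$ is replaced by a fixed record $z_0$. Below, $\mathbb E$ refers to this experiment, including the choice of $a$.

Let $\tau_t$ be the client's exchange in round $t$. Let $P_t(\tau_t\mid Z',z)$ be the product of the probabilities of its replies when record $j$ is $z$. Define
$$\xi_t(z)=\frac{P_t(\tau_t\mid Z',z)}{P_t(\tau_t\mid Z',z_0)}-1,\qquad \Lambda(z)=\prod_{t=1}^R(1+\xi_t(z))=\sum_{S\subseteq[R]}\xi_S(z),$$
where $\xi_S=\prod_{t\in S}\xi_t$. Privacy gives mutual absolute continuity, and $\Lambda(z)$ is the likelihood ratio of the experiment with record $z$ to the reference experiment.

Let $1+\chi_t(Z',z)$ be the supremum of the reference second moment of $1+\xi_t(z)$ over all deterministic server strategies for round $t$. The client is stateless, so one server can approach all these suprema in independent rounds. Privacy at order 2 therefore gives
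$$\prod_t(1+\chi_t(Z',z))\le e^{2\rho}.\tag{3}$$

Let $\mathcal F_t$ be generated by $a$, $Z'$, the environment and $\tau_1,\dots,\tau_t$. Given $\mathcal F_{t-1}$, the server's strategy in round $t$ is deterministic. Thus
$$\mathbb E[\xi_t(z)\mid\mathcal F_{t-1}]=0,\qquad\mathbb E[\xi_t(z)^2\mid\mathcal F_{t-1}]\le\chi_t(Z',z).\tag{4}$$

Let $\mathbb E_z$ average over a fresh $\zeta$ and an independent uniform label $y$, with $z=(x(\zeta),y)$. Put
$$\bar\Lambda=\mathbb E_z\Lambda(z),\qquad X=\mathbb E_z[\,y\operatorname{Re}e_a(\zeta)\,\Lambda(z)\,].$$
The two experiments compared in $H_{ij}$ have likelihood ratios $\bar\Lambda\pm X$, and $|X|\le\bar\Lambda$. Hence $\mathbb E_aH_{ij}^2\le\mathbb E[2X^2/\bar\Lambda]$.

Split $X=X_{\rm low}+X_{\rm high}$ into the terms with $|S|\le J$ and $|S|>J$. Pointwise,
$$\frac{2X^2}{\bar\Lambda}\le2\bar\Lambda\,\mathbf 1\{\bar\Lambda<e^{-A'}\}+4|X_{\rm low}|+8e^{A'}X_{\rm high}^2.\tag{5}$$
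The first term suffices if $\bar\Lambda<e^{-A'}$. The second suffices if $|X_{\rm low}|\ge|X|/2$. The third covers the remaining case.

### Step 3: Small likelihoods are rare

Take $p=A'/(2\rho)>1$. Privacy gives $\mathbb E\Lambda(z)^{1-p}\le e^{\rho p(p-1)}$. By Jensen's inequality the same bound holds for $\bar\Lambda$. Therefore
$$\mathbb E\big[\bar\Lambda\,\mathbf 1\{\bar\Lambda<e^{-A'}\}\big]\le e^{-pA'+\rho p^2}=e^{-A'^2/(4\rho)}\le e^{-A}.\tag{6}$$

### Step 4: Terms with many rounds are small

If $J=R$, then $X_{\rm high}=0$. Otherwise $J=J^*$. Fix $z$, condition on $\mathcal F_0$, and put $\Lambda_k^t=\sum_{S\subseteq[t],\,|S|=k}\xi_S(z)$. Since $\Lambda_k^t=\Lambda_k^{t-1}+\xi_t\Lambda_{k-1}^{t-1}$, (4) implies
$$\mathbb E(\Lambda_k^t)^2\le\mathbb E(\Lambda_k^{t-1})^2+\chi_t\,\mathbb E(\Lambda_{k-1}^{t-1})^2 .$$
For $v\ge1$ we have $1+v\chi_t\le(1+\chi_t)^v$. Induction and (3) give
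$$\mathbb E(\Lambda_k^R)^2\le\sum_{|S|=k}\prod_{t\in S}\chi_t\le v^{-k}\prod_t(1+v\chi_t)\le v^{-k}e^{2\rho v}.$$
For $k>J$, the choice $v=k/(2\rho)$ gives the bound $(2e\rho/k)^k$, uniformly in $z$ and $\mathcal F_0$. Since $2e\rho/J\le1/4$, Minkowski's inequality yields
$$\mathbb EX_{\rm high}^2\le\Big(\sum_{k>J}(2e\rho/J)^{k/2}\Big)^2\le(2e\rho/J)^J\le e^{-A-A'}.\tag{7}$$
Combining (2) and (5)–(7), we obtain
$$\mathbb E|X_{\rm low}|\ge2e^{-A}.\tag{8}$$

### Step 5: Terms with few rounds support few tasks

Fix $S$ with $|S|\le J$, and let $V=(Z',(\tau_t)_{t\in S})$. The function
$$\varphi_V(\zeta)=\tfrac12\sum_{y=\pm1}y\,\xi_S(x(\zeta),y)$$
is determined by $V$ and the client programs, without reference to $a$. The contribution of $S$ to $X$ has modulus at most $|\langle\varphi_V,e_a\rangle|$, with the inner product taken over $\zeta$.

Put $\gamma=2e^{-\ell}$ and
$$\operatorname{List}(V)=\{a':|\langle\varphi_V,e_{a'}\rangle|^2>2\gamma\|\varphi_V\|^2\}.$$
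The list is taken to be empty if $\|\varphi_V\|=\infty$. The Gram matrix of any $k$ tasks has norm at most $1+k\gamma$. A nonempty list of size $k$ therefore satisfies $2\gamma k<1+k\gamma$, so $k<1/\gamma$.

Define a law $\Pi_*$ for $V$ that does not depend on $a$. Draw $Z'$ with uniform labels, and run the rounds in $S$ on $(Z',z_0)$ with uniformly random server bits. Compare it, symbol by symbol, with the law of $V$ given $a$:

- Each record in $Z'$ contributes a density ratio of at most 2.
- Each server bit contributes a ratio of at most 2.
- Each client reply contributes ratio 1. By statelessness, its law given the entire past depends only on $Z'$ and the current exchange.

The law of $V$ given $a$ is therefore at most $2^{Jb+m}\Pi_*$. Averaging over $a$,
$$\Pr[a\in\operatorname{List}(V)]\le\pi_0:=\frac{2^{Jb+m}}{\gamma M}.$$
With $w_S^2=\mathbb E\|\varphi_V\|^2$, Cauchy–Schwarz gives
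$$\mathbb E|\langle\varphi_V,e_a\rangle|\le w_S\big(\sqrt{2\gamma}+\sqrt{\pi_0}\big).$$

By (4), $w_S^2\le\mathbb E\,\mathbb E_z\prod_{t\in S}\chi_t$, so (3) gives $\sum_Sw_S^2\le e^{2\rho}$. At most $(R+1)^J$ sets have $|S|\le J$. Hence
$$\mathbb E|X_{\rm low}|\le\Gamma\big(\sqrt{2\gamma}+\sqrt{\pi_0}\big),\qquad\Gamma=(R+1)^{J/2}e^\rho .$$
The definition of $\ell$ ensures $\Gamma\sqrt{2\gamma}\le e^{-A}$. Then (8) forces $\pi_0\ge2\gamma$, that is,
$$M\le\frac{2^{Jb+m}}{2\gamma^2}\le2^{Jb+m+3\ell}.\qquad∎$$

**The noisy aggregator.** Replace Step 1 by the triangle inequality over all $Nm$ records. This gives (2) with $N^2$ in place of $N$. For the selected client, count the aggregator's noise as part of its messages. The server's view is a function of these messages and the environment, so Steps 2–5 apply unchanged.

## C. Proofs of Theorem 3 and Corollary 4

We use Pisier's inequality [26]. For $p\ge2$ and a locally Lipschitz function $F$ of a standard Gaussian vector,
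$$\|F-\mathbb EF\|_p\le\tfrac\pi2\sqrt p\,\|\nabla F\|_p.\tag{9}$$

**Lemma 6.** *Let $w,u$ be independent standard Gaussian vectors, let $0<t\le1$, and put $x=\sqrt{1-t}\,w+\sqrt t\,u$. If $g,\mathcal Lg\in L^2$, then*
$$\big\|g(x)-g(w)-\sqrt t\,\langle\nabla g(w),u\rangle\big\|_2\le\sqrt2\,t\,\|\mathcal Lg\|_2 .$$

*Proof.* If $g$ has pure Hermite degree $q$, so do all three terms as functions of $(w,u)$. Different degrees are orthogonal, so assume that $g$ has degree $q\ge1$ and unit norm.

Put $\kappa=\sqrt{1-t}$. Then $\mathbb Eg(x)g(w)=\kappa^q$. Integration by parts in $u$ gives $\mathbb E[g(x)\sqrt t\langle\nabla g(w),u\rangle]=tq\kappa^{q-1}$. The squared error is therefore
$$2(1-\kappa^q)+tq(1-2\kappa^{q-1}).$$
Use $1-\kappa^q\le q(t+t^2)/2$ and $1-\kappa^{q-1}\le(q-1)t$. The expression is then at most $qt^2+2q(q-1)t^2\le2q^2t^2$. ∎

**Lemma 7.** *Let $\varepsilon\le1/30$ and $\lambda\ge B\varepsilon$. Suppose the same stateless $\rho$-zCDP programs serve $f_1,\dots,f_M$ with accuracy $\varepsilon$. Suppose there are a function $f_0$ and $C^2$ functions $g_a\in L^2$ such that, for all $a\ne a'$,*
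$$\|f_a\|_2\le B,\qquad\|f_a-f_0-g_a\|_2\le B\varepsilon,\qquad\|\mathcal Lg_a\|_2\le\lambda,$$
$$\big\|\,\|\nabla^2(g_a-g_{a'})\|_{\rm op}\big\|_\ell\le2\eta,\qquad\operatorname{dist}(g_a,g_{a'})\ge s:=\max\{90\sqrt{\ell B\varepsilon\lambda},\,24\eta\sqrt\ell\}.$$
*Then $M\le2^I$.*

*Proof.* Put $t=B\varepsilon/\lambda$ and $\omega=1/(30B\varepsilon)$. Take $\zeta=(w,u)$ as in Lemma 6, and define
$$\tilde f_a=f_0(x)+g_a(w)+\sqrt t\,\langle\nabla g_a(w),u\rangle .$$
By Lemma 6, $\omega\,\mathbb E|f_a-\tilde f_a|\le3B\varepsilon\omega=1/10$.

*The tasks.* Cover $[-2B,2B]$ by at most $5B\omega$ disjoint intervals $E=[r_1,r_2)$ of length $1/\omega$, with midpoints $c_E$. Their union contains $f_a(x)$ with probability at least $3/4$. Since $\cos(1/2)\ge7/8$,
$$\sum_E\mathbb E\big[\cos(\omega(\tilde f_a-c_E))\,\mathbf 1\{f_a\in E\}\big]\ge\tfrac78\cdot\tfrac34-\tfrac1{10}>\tfrac12 .$$
Some interval contributes at least $1/(10B\omega)=3\varepsilon$. For that interval, put $e_a=\exp(\mathrm i\omega(\tilde f_a-c_E))$.

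*Serving implies distinguishing.* Under $\mathcal D_a^\pm$, a classifier $c$ has error $\frac12\mp\frac12\mathbb E[c(x)\operatorname{Re}e_a]$. Its two errors sum to 1. On the other hand,
$$\operatorname{err}_{\mathcal D_a^+}(\operatorname{sgn}(f_a-r_1))+\operatorname{err}_{\mathcal D_a^-}(\operatorname{sgn}(f_a-r_2))\le1-3\varepsilon .$$
So no classifier meets the accuracy requirement for both distributions. The output of the server for $f_a$ thus identifies the sign with probability at least $2/3$.

*Near orthogonality.* Let $Z=\|\nabla g_a(w)-\nabla g_{a'}(w)\|$. The term $f_0(x)$ cancels in $e_a\bar e_{a'}$, and integrating over $u$ gives
$$|\mathbb E\,e_a\bar e_{a'}|\le\mathbb E\exp(-\omega^2tZ^2/2).$$
By (9), $\|Z-\mathbb EZ\|_\ell\le\pi\eta\sqrt\ell$. Since $\|Z\|_2\ge s$, it follows that $\mathbb EZ\ge s-\pi\eta\sqrt\ell$. By Markov's inequality, except with probability $e^{-\ell}$,
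$$Z\ge s-(1+e)\pi\eta\sqrt\ell\ge s/2 .$$
Finally, $\omega^2ts^2/8\ge\ell$. The correlation is therefore at most $2e^{-\ell}$, and Theorem 2 applies. ∎

**Proof of Theorem 3.** Put $\delta=5000\varepsilon\ell$ and $s_k=2B\delta^{k/(k+1)}$. One ball of radius $s_0=2B$, centered at any member, covers the class. We may therefore assume $\delta<1$.

Consider a ball of radius $s_k$ centered at a served model $f_0$ in the class, where $0\le k<K$. For a model $f$ of the class in this ball, put $g=f-f_0$. Hölder's inequality on Hermite coefficients gives
$$\|\mathcal Lg\|_2\le\|\nabla g\|_2^{\frac K{K+1}}\,\|\mathcal L^{\frac{K+2}2}g\|_2^{\frac1{K+1}}\le2B\delta^{k/(k+2)}=:\lambda,$$
where we used $K/(K+1)\ge(k+1)/(k+2)$. We have $\lambda\ge B\varepsilon$ and $90\sqrt{\ell B\varepsilon\lambda}\le s_{k+1}$.

By Lemma 7, a set of such served models separated by $\max\{s_{k+1},24\eta\sqrt\ell\}$ has at most $2^I$ members. A maximal such set gives a cover at that radius. Refine every ball in this way for $K$ steps, stopping early if the radius reaches $24\eta\sqrt\ell$. ∎

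**Proof of Corollary 4.** For $K=1$, the radius in Theorem 3 is $O(1/\ln N)$. For large $N$, each ball therefore contains at most one member of the family. Hence $\log_2M^*\le I=(1+o(1))Jb$.

For the reverse bound, fix $c\in(0,1)$ and let $G=\min\{R,\lfloor(1-c)\ln N/\ln\ln N\rfloor\}$. In dimension $G2^b$, consider the $2^{Gb}$ linear models
$$f(x)=G^{-1/2}\sum_{t=1}^Gx_{t,j_t},\qquad j_1,\dots,j_G\in[2^b].$$
They lie in $\mathcal C_1(3,0)$ and are pairwise at distance at least $\sqrt{2/G}\ge(\ln N)^{-1/2}$. With $B=1$, the right side of (1) is at most $N^{1-c+o(1)}$. Theorem 1 therefore serves all of them. Let $c\to0$. ∎

**The shared copy.** Let $g$ be the center nearest to $f$, and put $F=f-g$. Condition (1) implies $p\le\ell$. Applying (9) to $F$ and then to $\|\nabla F\|$ gives
$$\|F-\mathbb EF\|_p\le\tfrac\pi2\sqrt p\,\big(\operatorname{dist}(f,g)+\pi\eta\sqrt p\big)\le\frac{\varepsilon}{16eB}$$
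when $c$ is small. Thus $\Pr[|F-\mathbb EF|>\varepsilon/(16B)]\le e^{-p}=\varepsilon/4$. Theorem 1 serves $f-\mathbb EF$, which has the same threshold classifiers as $f$.

## D. Proof of Theorem 5

Constants in this section depend only on $\sigma$. Let $n=Ld$. Let $w_1,\dots,w_n$ be the rows of $W_1,\dots,W_L$, which are unit vectors, and stack them into an $n\times d$ matrix $W$. Let $a_1,\dots,a_n$ be the corresponding signs in the first rows of $V_1,\dots,V_L$. Define
$$\Phi(x)=n^{-1/2}\sum_{j=1}^na_j\,\sigma(\langle w_j,x\rangle).$$

### Step 1: An additive approximation

In this step, expectations include both $x$ and the weights. The increments of $h_i$ are martingale differences, and $\mathbb E\|V_iz\|^2=\mathbb E\|W_iz\|^2=\|z\|^2$ for fixed $z$. Hence
$$\mathbb E\|h_i-x\|^2\le\frac{C\alpha^2}L\sum_{k<i}\big(d+\mathbb E\|h_k-x\|^2\big).$$
Since $\alpha\le1$, Grönwall's inequality gives $\mathbb E\|h_i-x\|^2\le C\alpha^2d$. The same orthogonality yields
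$$\mathbb E(f-x_1-\alpha\Phi)^2=\frac{\alpha^2}{Ld}\sum_i\mathbb E\|\sigma(W_ih_{i-1})-\sigma(W_ix)\|^2\le C\alpha^4.\tag{10}$$
Independence of the signs also gives $\mathbb E\Phi^2+\mathbb E(\mathcal L\Phi)^2\le C$.

### Step 2: Proof of (b)

Put $x'=(0,x_2,\dots,x_d)$ and $g(x)=x_1+\alpha\Phi(x')$. Since $x_1$ is independent of $x'$, the density of $g$ is at most 1. Also $\mathbb E(\Phi(x)-\Phi(x'))^2\le C/d\le C\alpha^2$.

By (10) and Markov's inequality, at least $90\%$ of the weight choices satisfy $\|f-g\|_2\le C\alpha^2$ and $\|g\|_2\le B$, for a constant $B$. Chebyshev's inequality gives the closeness condition of Theorem 1 when $\varepsilon^3$ is a sufficiently large multiple of $\alpha^4$.

Split the layers into $G$ groups of at most $\lceil L/G\rceil$ layers. Let $g_t$ be the contribution of group $t$ to $g$, with $x_1$ included in $g_1$. Theorem 1 now proves (b).

### Step 3: Typical weights

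We now assume the conditions of (a). Since $\sigma$ is not a polynomial, it has a nonzero normalized Hermite coefficient $\hat\sigma_q$ with $q\ge4$. Put $T=\sum_ja_jw_j^{\otimes q}$. Call the weights *typical* if
$$\|f-x_1-\alpha\Phi\|_2\le C\alpha^2,\qquad\|\Phi\|_2+\|\mathcal L\Phi\|_2\le C,$$
$$\|W\|_{2\to2}\le C\sqrt L,\qquad\|W\|_{2\to4}\le C,\qquad\|T\|^2\ge n/2 .$$
For large $C$ and small $c$, the weights are typical with probability at least $0.9$:

- The first two conditions follow from Step 1 and Markov's inequality.
- Chevet's inequality [27] bounds the expected $\ell_2\to\ell_p$ norm of an $n\times d$ sign matrix by $C(\sqrt d+n^{1/p})$ for $p=2,4$. Since $L\le d$, this gives the next two conditions.
- The variable $\|T\|^2$ has mean $n$ and variance at most $2n^2/d$, and $d\ge\ell/c$ is large.

For typical weights and every $x$,
$$\|\nabla^2\Phi(x)\|_{\rm op}\le Cn^{-1/2}\|W\|_{2\to2}^2\le C\sqrt{L/d}.\tag{11}$$

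### Step 4: Typical networks are far apart

Fix typical weights and draw independent weights, marked by primes. With $T(v)=\sum_ja_j\langle w_j,v\rangle^q$, we have
$$\langle T,T'\rangle=\sum_ja_j'\,T(w_j').$$
Group the positive and negative parts of the terms of $T(v)$. This writes $T(v)$ as a difference of two convex functions. On the unit ball, each has Lipschitz constant at most $q\|W\|_{2\to4}^4\le C$, by Hölder's inequality.

Talagrand's inequality [27] states that a convex 1-Lipschitz function of independent variables in $[-1,1]$, once centered, is subgaussian with an absolute variance proxy. So $T(w_j')-\mathbb ET(w_j')$ is subgaussian with variance proxy $C/d$. Moreover,
$$|\mathbb ET(w_j')|\le\sum_k\mathbb E\langle w_k,w_j'\rangle^4\le3n/d^2\le1/8 .$$
Summing the independent terms gives, for a constant $c_0>0$,
$$\Pr[\langle T,T'\rangle\ge n/4]\le e^{-c_0nd}.\tag{12}$$

If both choices are typical and $\langle T,T'\rangle<n/4$, then $\|T-T'\|^2>n/2$. The degree-$q$ Hermite component of $\Phi-\Phi'$ has squared norm $\hat\sigma_q^2\|T-T'\|^2/n$. Therefore $\operatorname{dist}(\Phi,\Phi')>c_1:=|\hat\sigma_q|/\sqrt2$.

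### Step 5: Proof of (a)

The weights that are both typical and served have probability at least $0.4$. Choose among them a maximal set whose functions $\Phi$ are $c_1$-separated. By (12), it has at least $0.4\,e^{c_0Ld^2}$ members.

Apply Lemma 7 to this set with
$$f_0=x_1,\qquad g_a=\alpha\Phi_a,\qquad B=2,\qquad\lambda=C\alpha,\qquad\eta=C\alpha\sqrt{L/d},$$
and accuracy $\varepsilon_1=c_2\alpha/\ell$. The curvature condition is (11).

First choose $c_2$ small enough that $\varepsilon_1\le1/30$, $\lambda\ge2\varepsilon_1$ and $90\sqrt{2\ell\varepsilon_1\lambda}\le c_1\alpha$. Then choose the constant $c$ in the theorem small enough that
$$\varepsilon\le\varepsilon_1,\qquad C\alpha^2\le2\varepsilon_1,\qquad\|f_a\|_2\le2,\qquad24\eta\sqrt\ell\le c_1\alpha .$$
All hypotheses of the lemma now hold, so $2^I\ge0.4\,e^{c_0Ld^2}$. Since $I\ge2$, this gives $I\ge cLd^2$, after decreasing $c$ if necessary. ∎
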